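# THE LOCAL MINIMA OF KRUSKAL'S STRESS FOR NULL AND NOISY DISSIMILARITIES

Claude

*Autonomous unpublished manuscript*

We answer the following question: What does multidimensional scaling return for $N$ objects with i.i.d. dissimilarities, if it may stop at *any* local minimum of Kruskal's stress? In each fixed dimension $n\ge2$, we show that all local minima converge, as $N\to\infty$, to the null law of Buja, Logan, Reeds and Shepp. This holds (1) for metric stress, if the data are nonnegative with positive mean and finite fourth moment, and (2) for nonmetric stress, whatever the distribution of the data. Thus every local minimum is asymptotically a global one.

We then add a signal. For $n\ge3$, consider two groups whose independent, bounded, nonnegative dissimilarities have means $1-\theta$ within groups and $1+\theta$ between them, where $C\log N/\sqrt N\le\theta\to0$. With probability tending to one, every local minimum of metric stress has approximately the null shape and yet separates the groups better than chance, by a linear rule in $o(N)$ features of the configuration. The threshold is optimal up to the logarithm.

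The proofs use positive-definite kernels obtained by rotating part of a configuration. For $n\ge3$ and arbitrary nonnegative data, the same device bounds the asphericity of every local minimum of metric stress by an eigenvalue of the data.

*Key words and phrases.* Multidimensional scaling, local minima, random rankings, spherical symmetry, positive-definite functions, potential theory.

## 1. Introduction.

**1.1. Overview.** Multidimensional scaling (MDS) represents a table of dissimilarities by the distances among $N$ points of $\mathbb R^n$. Buja, Logan, Reeds and Shepp (1994), cited below as BLRS, reported that scrambled data come back from MDS arranged on a sphere. To explain this they replaced the stress by its expectation and the $N$ points by a probability law. They arrived at the problem

$$E(\|X-Y\|-1)^2=\min,\qquad X,Y\text{ i.i.d. in }\mathbb R^n. \tag{1.1}$$

They showed, as did Mattner (1993), that (1.1) has a unique centered solution $\mu_n$. For $n\ge3$ it is uniform on a sphere. For $n=2$ it has a density proportional to $(\pi^2/16-\|x\|^2)^{-1/2}$ on the disc of radius $\pi/4$. Under $\mu_n$ we write

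$$\gamma_n=E\|X-Y\|=2E\|X\|^2,\qquad \gamma_2=\pi^2/12,\quad\gamma_3=8/9 .$$

BLRS left the passage from random data to (1.1) as a heuristic, and they raised the question of how noise combines with real structure. There is a further gap between (1.1) and the observed spheres. MDS programs are descent methods for a nonconvex function, and (1.1) says nothing about the local minima at which they may stop. We treat all local minima at once and prove three things.

First, *on null data every local minimum has the null shape*. Let $P_N$ be the empirical measure of a local minimum, centered and suitably scaled. For $n\ge2$ and data satisfying a deterministic quasirandomness condition,

$$P_N\to\mu_n. \tag{1.2}$$

This is Theorem 3.1 for metric MDS and Theorem 4.1 for nonmetric MDS. Corollary 4.2 covers i.i.d. data. The individual errors need not be small.

Second, *no local minimum of metric stress overlooks a signal*. For $n\ge2$ and a fixed latent geometry, the positions cannot become independent of the latent variables (Theorem 5.1). For $n\ge3$ and two groups observed with bounded independent errors, every local minimum remains informative down to a signal of order $\log N/\sqrt N$ (Theorem 6.1). Below order $1/\sqrt N$, no method succeeds in general (Proposition 6.2).

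Third, for $n\ge3$, any $N$ and any nonnegative data, every centered local minimum of metric stress satisfies

$$0\le\alpha(P_N)\le-\frac1{N^2}\sum_{i,j}d_{ij}\,(x_i,x_j). \tag{1.3}$$

Here $\alpha$ is an explicit index that vanishes exactly on spherically symmetric laws (Theorem 2.2).

All three results come from rotating some of the points about the centroid while the others stay fixed. Averaging the second derivative of the stress over such moves produces a positive-definite kernel. At a local minimum its quadratic form has to be small.

**1.2. Background on stress functions and earlier work.** Let $\Delta=(d_{ij})$ be a symmetric $N\times N$ matrix with zero diagonal, row means $\bar d_i$ and overall mean $\bar d$. For $\mathbf x=(x_1,\dots,x_N)$ put $r_{ij}=\|x_i-x_j\|$. The metric and nonmetric criteria of Kruskal (1964) are

$$S_{\rm met}(\mathbf x)=\sum_{i\ne j}(r_{ij}-d_{ij})^2,\qquad S_{\rm non}(\mathbf x)=\min_f\frac{\sum_{i\ne j}(r_{ij}-f(d_{ij}))^2}{\sum_{i\ne j}r_{ij}^2}, \tag{1.4}$$

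where $f$ ranges over nondecreasing functions. In the metric case we always assume $d_{ij}\ge0$. In the nonmetric case the points may not all coincide. Configurations are always centered, so that $\sum x_i=0$.

The stress of random rankings has been tabulated by simulation since Klahr (1969) and Stenson and Knoll (1969). De Leeuw and Stoop (1984) bounded the global minimum of $S_{\rm non}$ by its value for equal dissimilarities. Trosset and Priebe (2024) study continuum limits of global minimizers of metric stress. Damrich and Kobak (2026) bound the distance from $\mu_2$ of a global minimizer of metric stress in terms of the root mean square deviation of the data from a constant. That deviation does not tend to zero for i.i.d. data of fixed variance.

Criscitiello (2026) and Yan and Zhao (2026) exclude nonglobal local minima for a different criterion, based on squared distances, when the data are exact and extra dimensions are added. We keep Kruskal's criteria, noisy data and the dimension of the display.

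The closest work in method is that of Carrillo and Shu (2023). For a class of continuum energies that includes (1.1), they use small rotations to prove spherical symmetry of compactly supported local minimizers in the $\infty$-Wasserstein metric. They also treat sufficiently regular stable states, and they obtain uniqueness under a further sign condition. Our symmetry step is a finite, weighted counterpart of their idea. Their theorems do not give (1.2), because the neighborhood in which an $N$-point configuration is minimal may shrink with $N$, and because its Hessian has singular terms with random coefficients.

Laplacian tests like (2.7) below appear for continuum minimizers in Balagué, Carrillo, Laurent and Raoul (2013). Testing a Hessian in random directions is familiar from low-rank semidefinite programming [Mei, Misiakiewicz, Montanari and Oliveira (2017)].

**1.3. Meaning of the results for practice.** For a large random ranking, Kruskal's stress $\sqrt{S_{\rm non}}$ is close to $0.421$ at every local minimum in the plane, and close to $1/3$ in three dimensions. Restarts cannot change these values or the outline of the picture. Agreement of several runs in stress and outline is therefore no evidence of structure.

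On the other hand, a spherical picture does not show that structure is absent. In the range of Theorem 6.1 the outline is that of pure noise, while the placement of the objects within it carries the signal.

Inequality (1.3) gives a diagnostic of the kind BLRS hoped for. Before metric MDS is run in three or more dimensions, one eigenvalue of $\Delta$ limits how far from spherical any local minimum can be.

Our results have limits. We prove no rate in (1.2), and we do not analyze any particular algorithm. The results on signals concern metric stress only. Theorem 6.1 asserts accuracy better than chance, rather than full recovery, and its proof does not cover the plane.

## 2. Derivation of inequalities satisfied by local minima.

Throughout, $n\ge2$ is fixed and $\nu=n-1$. For $x,y\in\mathbb R^n$ write

$$r=\|x-y\|,\qquad t=(x,y),\qquad m=\|x+y\|/2 .$$

Let $p$ be the distance from the origin to the line through $x$ and $y$, with $p=0$ if $x=y$. Then

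$$G:=\|x\|^2\|y\|^2-t^2=p^2r^2,\qquad p\le m,\qquad t=m^2-r^2/4. \tag{2.1}$$

Subscripts $ij$ denote values at $(x_i,x_j)$, and $x^{(a)}$ is the $a$th coordinate of $x$.

Let $R$ range over the infinitesimal rotations $x^{(a)}\partial_b-x^{(b)}\partial_a$, $a<b$, and put $L=\sum_RR^2$. These operators annihilate $\|x\|$, and they satisfy $Lt=-\nu t$ and $\sum_R(Rt)^2=G$. Hence a smooth function $f$ of $r>0$ satisfies

$$Lf=\nu t\,q(r^2)+2G\,q'(r^2),\qquad\text{where } q(r^2)=f'(r)/r. \tag{2.2}$$

For $\eta\ge0$, the choice $q(r^2)=1/(r+\eta)$ gives the kernel

$$K_\eta(x,y)=\frac{\nu t}{r+\eta}-\frac{p^2r}{(r+\eta)^2}, \tag{2.3}$$

where we set $K_0(x,x)=0$. Off the diagonal, $Lr=K_0$ and

$$K_0+\nu r/4=(\nu m^2-p^2)/r\ge0. \tag{2.4}$$

For a centered law $\mu$ with compact support, define the asphericity

$$\alpha(\mu)=-\iint r\,(t+p^2/\nu)\,d\mu(x)\,d\mu(y). \tag{2.5}$$

The following statement is proved in Section 7.

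ROTATION INEQUALITY. *Let $\zeta$ be a finite signed measure with compact support.*

(i) *For $\eta>0$ the kernel $K_\eta$ is positive-definite, that is, $\iint K_\eta\,d\zeta\,d\zeta\ge0$. For $0<\eta\le1$,*

$$\iint K_\eta\,d\zeta\,d\zeta\ge\Big\|\int\frac{x}{1+\|x\|}\,d\zeta(x)\Big\|^2 .$$

(ii) *If $\iint r^{-1}d|\zeta|\,d|\zeta|<\infty$, then $\iint K_0\,d\zeta\,d\zeta\ge0$, with equality iff $\zeta$ is spherically symmetric.*

(iii) *For a centered law $\mu$ with compact support, $\alpha(\mu)\ge0$, with equality iff $\mu$ is spherically symmetric.*

If $x_i\ne x_j$ whenever $d_{ij}>0$, then $S_{\rm met}$ is smooth near $\mathbf x$. We call $\mathbf x$ *stable* if this holds, the gradient vanishes and the Hessian is nonnegative definite. Terms having a factor $d_{ij}=0$ are read as zero.

LEMMA 2.1. *Every local minimum of $S_{\rm met}$ is stable. Every stable configuration satisfies, for all $i$ and all $g\in[-1,1]^N$,*

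$$x_i=\frac1N\sum_jd_{ij}\frac{x_i-x_j}{r_{ij}},\qquad\text{so that }\|x_i\|\le\bar d_i, \tag{2.6}$$

$$\frac1N\sum_j\frac{d_{ij}}{r_{ij}}\le\frac n\nu, \tag{2.7}$$

$$\sum_{i\ne j}(1-g_ig_j)\,d_{ij}\,K_0(x_i,x_j)\le0. \tag{2.8}$$

PROOF. The first assertion is due to de Leeuw (1984). As $\varepsilon\downarrow0$,

$$S_{\rm met}(\mathbf x+\varepsilon\mathbf h)+S_{\rm met}(\mathbf x-\varepsilon\mathbf h)-2S_{\rm met}(\mathbf x)=-4\varepsilon\sum_{r_{ij}=0}d_{ij}\|h_i-h_j\|+O(\varepsilon^2).$$

At a local minimum the sum must vanish for every $\mathbf h$. So the stress is smooth there, and the usual necessary conditions apply.

Up to an additive constant and a factor 2, the stress is $\sum(r_{ij}^2/2-d_{ij}r_{ij})$. Its gradient in $x_i$ gives (2.6). Its Laplacian in $x_i$ gives $\sum_{j\ne i}(n-\nu d_{ij}/r_{ij})\ge0$, and hence (2.7).

Now rotate the points with indices in a set $I$ through a small angle in a coordinate plane. Only distances between $I$ and its complement change. Summing the second derivatives over the coordinate planes gives

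$$\sum_{i\in I,\,j\notin I}\big[\nu t_{ij}-d_{ij}K_0(x_i,x_j)\big]\ge0 .$$

Centering implies $\sum_{i\in I,j\notin I}t_{ij}=-\|\sum_{i\in I}x_i\|^2\le0$. Thus $\sum_{i\in I,j\notin I}d_{ij}K_0(x_i,x_j)\le0$. Put each $i$ into $I$ independently with probability $(1+g_i)/2$. A pair is then separated with probability $(1-g_ig_j)/2$, and taking expectations yields (2.8). □

For $n\ge3$ one can instead turn a half-space about its normal. This removes the singularity of $K_0$. Let $\lambda(\Delta)$ be the maximum of $-z'\Delta z/N$ over unit vectors $z$ with $\sum z_i=0$.

THEOREM 2.2. *Let $n\ge3$. For any nonnegative data, every stable configuration satisfies*

$$0\le\alpha(P_N)\le-\frac1{N^2}\sum_{i,j}d_{ij}(x_i,x_j)\le\lambda(\Delta)\,\frac1N\sum_i\|x_i\|^2 .$$

PROOF. The first inequality is part (iii) of the rotation inequality. The last follows from the definition of $\lambda$, applied to each coordinate.

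For the middle one, fix a unit vector $v$ and a number $c$. Rotate the points with $(v,x_i)>c$ in a coordinate plane of $v^\perp$, and sum the second derivatives over these planes. As in (2.2), a term $f(r)$ belonging to a separated pair contributes

$$(n-2)\,t_v\,q+2G_v\,q' .$$

Here $t_v$ and $G_v$ are the inner product and the Gram determinant of the projections of $x$ and $y$ on $v^\perp$. If $v_0$ is the projection of $v$ on a plane containing $x$, $y$ and the origin, then

$$t_v=t-(v,x)(v,y),\qquad G_v=G\,(1-\|v_0\|^2).$$

Integration over $c$ gives the pair the weight $r|(v,e)|$, where $e=(x-y)/r$. Now average over $v$. Under the law on the unit sphere with density proportional to $|(v,e)|$, we have $Evv'=(I_n+ee')/(n+1)$. Since $(x,e)(y,e)=t-p^2$, it follows that

$$Et_v=\frac{\nu t+p^2}{n+1},\qquad EG_v=\frac{n-2}{n+1}\,G .$$

Because $n\ge3$, the averaged contribution is a positive constant, depending only on $n$, times

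$$r\,[(\nu t+p^2)\,q+2G\,q'].$$

This equals $r(\nu t+p^2)$ for $f=r^2/2$, and it equals $\nu t$ for $f=r$. Stability therefore gives

$$\sum_{i,j}\big[r_{ij}(\nu t_{ij}+p_{ij}^2)-\nu d_{ij}t_{ij}\big]\ge0,$$

in which coincident pairs contribute zero. Divide by $\nu N^2$. □

REMARK. For equal dissimilarities $d_{ij}=1$ we have $\lambda=1/N$ and $\|x_i\|\le1$. Hence $\alpha(P_N)\le1/N$ at every local minimum.

## 3. Derivation of the limiting shape.

We now let $N\to\infty$ along a sequence of data matrices. The vector of ones is denoted by $\mathbf 1$ and the operator norm by $\|\cdot\|_{\rm op}$.

THEOREM 3.1. *Let $n\ge2$. Suppose that the data are nonnegative, that their row means are uniformly bounded and that*

$$\|\Delta-\mathbf 1\mathbf 1'\|_{\rm op}=o(N). \tag{3.1}$$

*Then, for every choice of stable configurations, $P_N\to\mu_n$ weakly and*

$$N^{-2}S_{\rm met}=N^{-2}\sum_{i,j}d_{ij}^2-\gamma_n+o(1). \tag{3.2}$$

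*In particular, the worst local minimum exceeds the global minimum by $o(N^2)$.*

PROOF. By (2.6), all the configurations lie in one ball. It suffices to show that any subsequential limit $\mu$ of $P_N$ is $\mu_n$. Introduce the positive measures

$$\Pi_N=N^{-2}\sum_{i,j}d_{ij}\,\delta_{(x_i,x_j)} .$$

For continuous functions $a$ and $b$, condition (3.1) gives

$$\int a(x)b(y)\,d\Pi_N-\int a\,dP_N\int b\,dP_N\to0 .$$

The masses are bounded, and such products span a dense set of continuous functions. Hence, along the subsequence,

$$\Pi_N\to\mu\otimes\mu. \tag{3.3}$$

We pass to the limit in the three parts of Lemma 2.1. For continuous $a\ge0$ and $M>0$, inequality (2.7) gives

$$\int a(x)\min(r^{-1},M)\,d\Pi_N\le\frac n\nu\int a\,dP_N .$$

By (3.3), the continuous function $\int\min(r^{-1},M)\,d\mu(y)$ is at most $n/\nu$ on the support of $\mu$. Letting $M\to\infty$, we get

$$w(x):=\int\frac{d\mu(y)}{\|x-y\|}\le\frac n\nu,\qquad x\in\operatorname{supp}\mu. \tag{3.4}$$

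In particular, $\mu$ has no atoms.

The bounded kernel $(x-y)/r$ is therefore continuous $\mu\otimes\mu$-almost everywhere. Testing (2.6) against continuous functions gives

$$x=\int\frac{x-y}{\|x-y\|}\,d\mu(y),\qquad x\in\operatorname{supp}\mu. \tag{3.5}$$

This holds at first $\mu$-almost everywhere, and then on the support because both sides are continuous.

By (2.4), $K_0+\nu r/4$ is nonnegative and lower semicontinuous. So (2.8), with $g=0$, gives

$$\iint K_0\,d\mu\,d\mu\le\liminf\int K_0\,d\Pi_N\le0 .$$

By (3.4), part (ii) of the rotation inequality applies, and $\mu$ is spherically symmetric. Lemma 3.2 below shows that $\mu=\mu_n$.

Finally, stationarity under scaling gives $\sum d_{ij}r_{ij}=\sum r_{ij}^2$. Thus $S_{\rm met}=\sum d_{ij}^2-\sum r_{ij}^2$, and $N^{-2}\sum r_{ij}^2=2\int\|x\|^2dP_N\to\gamma_n$. □

It remains to supply the radial step.

LEMMA 3.2. *A spherically symmetric law $\mu$ with compact support that satisfies (3.4) and (3.5) is equal to $\mu_n$.*

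PROOF. Put

$$V(x)=\tfrac12\|x\|^2-\int\|x-y\|\,d\mu(y).$$

Since $\mu$ has no atoms, $V$ is continuously differentiable. It depends only on $\rho=\|x\|$, and its distributional Laplacian is $n-\nu w$. Let $\bar w(\rho)$ be the average of $w$ over the centered ball of radius $\rho$. The divergence theorem gives

$$V'(\rho)=\rho\,\big[1-(\nu/n)\,\bar w(\rho)\big]. \tag{3.6}$$

By (3.5), the bracket vanishes at every positive radius in the support. We claim that $V$ attains its minimum over $\mathbb R^n$ at all these radii.

For $n\ge3$ the function $w$ is superharmonic, so $\bar w$ is nonincreasing. The bracket in (3.6) is then nondecreasing, which proves the claim. (This is the concavity in $\rho^2$ found in Section 4 of BLRS.)

For $n=2$, regard $w$ as a Newtonian potential in $\mathbb R^3$. The Maria–Frostman maximum principle states that an upper bound for the Newtonian potential of a positive measure, valid on the support, is valid everywhere [Landkof (1972), Theorem 1.10]. By (3.4), $w\le2$ everywhere, so $V'\ge0$. At the largest radius $\rho_0$ in the support we have $\bar w(\rho_0)=2$. Hence $w=2$ almost everywhere in that disc, and $V'=0$ on $[0,\rho_0]$. The claim follows in this case too.

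Let $J(\mu)$ be the criterion (1.1), and put $\zeta=\mu_n-\mu$. Both laws are centered, so

$$J(\mu_n)-J(\mu)=4\int V\,d\zeta-2\iint r\,d\zeta\,d\zeta .$$

The first term is nonnegative by the claim. The second is nonnegative because Euclidean distance is negative-definite on measures of total mass zero. Thus $\mu$ solves (1.1), and the uniqueness theorem of BLRS gives $\mu=\mu_n$. □

## 4. The nonmetric case.

Here the transformation of the data depends on the configuration. It could, for instance, put nearly all its weight on a few extreme ranks. We show that at a local minimum it cannot create structure in this way.

For a symmetric matrix $B$ with row means $\bar b_i$ and overall mean $\bar b$, define the seminorm

$$\varepsilon(B)=N^{-1}\|B-\bar b\,\mathbf 1\mathbf 1'\|_{\rm op}+\max_i|\bar b_i-\bar b| .$$

Let $\Delta^{(c)}$ be the zero-one matrix indicating the pairs $i\ne j$ with $d_{ij}>c$, and put

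$$\tau(\Delta)=\max_c\varepsilon(\Delta^{(c)}).$$

This quantity depends only on the ranking of the data.

THEOREM 4.1. *Let $n\ge2$ and suppose $\tau(\Delta)\to0$. Choose any local minima of $S_{\rm non}$, scaled so that $N^{-1}\sum\|x_i\|^2=\gamma_n/2$. Then $P_N\to\mu_n$ weakly and $S_{\rm non}\to1-\gamma_n$.*

PROOF. Let $\mathbf x$ be a local minimum, with stress $S$ and vector of distances $\mathbf r=(r_{ij})_{i\ne j}$. Let $\hat{\mathbf r}$ be the isotonic regression attaining the minimum in (1.4). The pairs fall into blocks, on each of which $\hat r_{ij}$ is the average of the distances. Consequently

$$\sum\hat r_{ij}=\sum r_{ij},\qquad(\mathbf r,\hat{\mathbf r})=\|\hat{\mathbf r}\|^2=(1-S)\|\mathbf r\|^2>0 .$$

Put $b_{ij}=\hat r_{ij}/(1-S)\ge0$ and $b_{ii}=0$. Write $\mathbf b$ for the vector and $B$ for the matrix of these numbers.

We first show that $\mathbf x$ is a local minimum of metric stress for the data $B$. If $\tilde{\mathbf x}$ is near $\mathbf x$ and has distances $\tilde{\mathbf r}$, then

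$$\|\tilde{\mathbf r}-\mathbf b\|^2\ge\|\mathbf b\|^2\sin^2\angle(\tilde{\mathbf r},\mathbf b)\ge\|\mathbf b\|^2S_{\rm non}(\tilde{\mathbf x})\ge\|\mathbf b\|^2S=\|\mathbf r-\mathbf b\|^2 .$$

The second step holds because nonnegative multiples of $\mathbf b$ are admissible transformations of the data. So Lemma 2.1 applies to $B$. It follows that $b_{ij}>0$ implies $r_{ij}>0$. The converse holds by block averaging.

Next we bound $S$. Translate together all the points that occupy one location, take the Laplacian of the metric stress in this translation, and sum over locations. This gives

$$\sum_{r_{ij}>0}\Big(n-\nu\,\frac{b_{ij}}{r_{ij}}\Big)\ge0 .$$

By Jensen's inequality, $\hat r_{ij}/r_{ij}$ has average at least 1 on each block where $\hat r_{ij}>0$. Hence $\nu/(1-S)\le n$, that is,

$$S\le1/n\le1/2. \tag{4.1}$$

Rescale $\mathbf x$ and $B$ together so that $\bar b=1$, and let $\rho=\max\|x_i\|$. Then $\rho\le1+\varepsilon(B)$ by (2.6), and $b_{ij}\le4\rho$ by (4.1). Each $B^{(c)}$ is one of the matrices $\Delta^{(c')}$, and $B=\int_0^{4\rho}B^{(c)}\,dc$. Therefore

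$$\varepsilon(B)\le4\rho\,\tau(\Delta)\le4\tau(\Delta)\,[1+\varepsilon(B)] .$$

Thus $\varepsilon(B)\to0$, and Theorem 3.1 gives $P_N\to\mu_n$. The supports are bounded, so the present scaling is asymptotically the one in the statement. Finally,

$$1-S=\frac{\sum r_{ij}}{\sum b_{ij}}=N^{-2}\sum r_{ij}\to\gamma_n.\qquad\square$$

COROLLARY 4.2. *Let $n\ge2$ and let $d_{ij}$, $i<j$, be i.i.d. with a fixed distribution. The conclusions of Theorem 4.1 hold in probability, uniformly over all local minima. If also $d_{ij}\ge0$, $Ed_{ij}=1$ and $Ed_{ij}^4<\infty$, the same is true of the conclusions of Theorem 3.1.*

PROOF. The theorems allow any choice of local minima, so it suffices to verify their hypotheses in probability.

Let $\Xi$ be symmetric with zero diagonal, and let its entries above the diagonal be independent and centered with bounded fourth moments. Then $E\operatorname{tr}\Xi^4=O(N^3)$, and each row mean has fourth moment $O(N^{-2})$. So $\|\Xi\|_{\rm op}/N$ and the largest absolute row mean tend to zero in probability. This settles the metric case.

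In the nonmetric case, write $d_{ij}$ as a nondecreasing function of uniform variables $U_{ij}$ on $(0,1)$. Then $\tau(\Delta)\le\tau(U)$. By the preceding paragraph, $\varepsilon(U^{(k/M)})\to0$ in probability for fixed $M$ and $k=0,\dots,M$. For $k/M\le c\le(k+1)/M$, the matrix $U^{(k/M)}-U^{(c)}$ is nonnegative, with row means at most $1/M+o_P(1)$ uniformly in $c$. The seminorm $\varepsilon$ of a nonnegative symmetric matrix is at most three times its largest row mean. Thus $\tau(U)\le3/M+o_P(1)$ for every $M$. □

## 5. The case of a fixed signal.

Suppose object $i$ has a latent value $u_i$ in a compact metric space, and that the empirical law of the $u_i$ converges to $\pi$. Let $s$ be a continuous symmetric kernel, in units such that $\iint s\,d\pi\,d\pi=1$. We assume that the data are nonnegative with uniformly bounded row means, and that

$$\|\Delta-(s(u_i,u_j))\|_{\rm op}=o(N). \tag{5.1}$$

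As in Corollary 4.2, the last two conditions hold in probability if $d_{ij}$ is $s(u_i,u_j)$ plus independent centered errors with bounded fourth moments.

We say that $s$ *carries a signal* if some continuous function $z$ satisfies

$$\iint s(u,u')\,z(u)z(u')\,d\pi(u)\,d\pi(u')<0. \tag{5.2}$$

For example, let $s$ be a nonnegative, strictly increasing function of the latent distance, and let $\pi$ not be a point mass. Then (5.2) holds with $z$ concentrated, with opposite signs, near two points of the support. This remains true however large an additive constant is contained in $s$.

THEOREM 5.1. *Let $n\ge2$, make the assumptions above and suppose that $s$ carries a signal. For any choice of stable configurations, no subsequential limit of the empirical law of the pairs $(u_i,x_i)$ is a product measure.*

PROOF. Suppose a subsequence converges to $Q=\pi\otimes\mu$. The argument for (3.3), with (5.1) in place of (3.1), shows that

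$$N^{-2}\sum_{i,j}d_{ij}\,\delta_{(u_i,x_i,u_j,x_j)}\to s(u,u')\,dQ(u,x)\,dQ(u',y).$$

Integrating out the latent variables gives (3.3) itself. The proof of Theorem 3.1 then gives (3.4) and $\mu=\mu_n$.

Scale $z$ so that the numbers $g_i=z(u_i)x_i^{(1)}$ always lie in $[-1,1]$. Pass to the limit in (2.8) by lower semicontinuity, as before. With $d\zeta=x^{(1)}d\mu_n$, the result is

$$\iint K_0\,d\mu_n\,d\mu_n-\Big(\iint s(u,u')z(u)z(u')\,d\pi\,d\pi\Big)\Big(\iint K_0\,d\zeta\,d\zeta\Big)\le0 .$$

By part (ii) of the rotation inequality, the first integral is zero and the last is positive. This contradicts (5.2). □

## 6. The case of a vanishing signal.

Let the objects have labels $\sigma_i=\pm1$. Suppose that the $d_{ij}$, $i<j$, are independent, with

$$0\le d_{ij}\le D,\qquad Ed_{ij}=1-\theta\sigma_i\sigma_j,\qquad0<\theta=\theta_N\to0, \tag{6.1}$$

where $D$ is fixed. The hypotheses of Theorem 3.1 hold in probability, so every local minimum has the null shape in the limit. We ask whether the labels can still be read from it.

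A vector $h\in\mathbb R^N$ *classifies* object $i$ as $+1$ if $h_i>0$ and as $-1$ otherwise. Given a configuration and $\eta>0$, let $H$ be the span of the eigenvectors of

$$T=\big(N^{-1}K_\eta(x_i,x_j)\big)$$

with eigenvalues exceeding $\eta$. Put $\chi_i=x_i^{(1)}/(1+\|x_i\|)$. Define the feature space $F_\eta(\mathbf x)$ as the span of $\mathbf 1$, $H$ and $\chi H$, where products of vectors are taken entrywise. The labels play no part in this definition.

THEOREM 6.1. *Let $n\ge3$. There are positive constants $C_0$, $c_0$ and $\delta$, depending only on $n$ and $D$, with the following property. Assume (6.1) and*

$$\theta\ge C_0\,\frac{\log N}{\sqrt N}.$$

*Then, with probability tending to 1, for every stable configuration $\mathbf x$ the space $F_{\delta\theta}(\mathbf x)$ has dimension at most $C_0\theta^{-2}=o(N)$ and contains a vector that classifies at least $(\frac12+c_0)N$ objects correctly.*

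PROOF. Constants $C$ depend only on $n$ and $D$. Put $\eta=\delta\theta$, where $\delta\le1$ is chosen below, and take $C_0\ge1/\delta$. Then $\log N/\sqrt N\le\eta\le1$. For vectors $g$ and $h$ write

$$\langle g,h\rangle=N^{-1}\sum g_ih_i,\qquad\mathcal E(g)=\langle g,Tg\rangle\ge0 .$$

By (2.6), $\|x_i\|\le D$. Hence $\operatorname{tr}T\le\nu D^2/\eta$ and $\dim H\le\nu D^2/\eta^2$. This gives the dimension bound once $C_0$ is large enough.

By Lemma 6.3 below, with probability tending to 1 every stable configuration satisfies

$$\theta\,\mathcal E(\sigma g)\le\mathcal E(g)+\theta\,\mathcal E(\sigma)+C_1\eta\qquad\text{for all }g\in[-1,1]^N, \tag{6.2}$$

$$\langle T\sigma,T\sigma\rangle\le C_1, \tag{6.3}$$

where $C_1$ does not depend on $\delta$. By Theorem 3.1 we may also assume that $|\chi_i|\ge a$ for all but $N/8$ indices, where $a>0$ depends only on $n$. Fix $\beta>0$ and $\delta>0$ such that

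$$\beta+(1+C_1)\delta\le(a/8)^2 .$$

Suppose first that $\mathcal E(\sigma)\ge\beta$. Let $h$ be the orthogonal projection of $T\sigma$ on $H$. Then $\langle h,h\rangle\le C_1$, and $\langle\sigma,h\rangle\ge\beta-\eta\ge\beta/2$ for large $N$. Truncating the entries of $h$ at $\pm M$, where $M=4C_1/\beta$, changes this inner product by at most $C_1/M=\beta/4$. The truncated vector is $\frac12\int_{-M}^M\operatorname{sgn}(h-c\mathbf 1)\,dc$. So there is a number $c$, different from all entries of $h$, such that

$$\langle\sigma,\operatorname{sgn}(h-c\mathbf 1)\rangle\ge\beta/(4M).$$

Thus $h-c\mathbf 1$ classifies a fraction at least $\frac12+\beta/(8M)$ correctly.

Suppose now that $\mathcal E(\sigma)<\beta$. Let $h\in H$ attain

$$\Lambda=\min_{h\in H}N^{-1}\sum_i|\sigma_i\chi_i-h_i| .$$

By duality between $\ell_1$ and $\ell_\infty$, there is $g\in[-1,1]^N$ orthogonal to $H$ with $\langle g,\sigma\chi\rangle=\Lambda$. Orthogonality gives $\mathcal E(g)\le\eta$. Part (i) of the rotation inequality gives $\mathcal E(\sigma g)\ge\Lambda^2$. So (6.2) implies

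$$\Lambda^2\le\beta+(1+C_1)\delta\le(a/8)^2 .$$

If $\chi h$ misclassifies object $i$, then $|\sigma_i\chi_i-h_i|\ge|\chi_i|$. The fraction of errors is therefore at most $1/8+\Lambda/a\le1/4$. □

The next result shows that a space of dimension $o(N)$ cannot succeed by overfitting, and that the threshold is right up to the logarithm.

PROPOSITION 6.2. *In (6.1), let the labels be independent fair signs and let $d_{ij}\in\{0,2\}$. Suppose $\theta\sqrt N\to0$. Let $F$ be any subspace chosen from the data, of dimension at most $k_N=o(N)$. For each $c>0$, the probability that $F$ contains a vector classifying at least $(\frac12+c)N$ objects correctly tends to 0.*

PROOF. Call this event $A$, and let $\mathbb P_\theta$ be the joint law of labels and data. By Sauer's lemma, $F$ produces at most $\sum_{j\le k_N}\binom Nj=e^{o(N)}$ classifications. Under $\mathbb P_0$ the labels are independent of the data, so Hoeffding's inequality gives $\mathbb P_0(A)\le\exp(-2c^2N+o(N))$. The Kullback–Leibler divergence of $\mathbb P_\theta$ from $\mathbb P_0$ is at most $N^2\theta^2=o(N)$. The data processing inequality now gives

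$$\mathbb P_\theta(A)\le\frac{N^2\theta^2+\log2}{\log(1/\mathbb P_0(A))}\to0.\qquad\square$$

It remains to prove the two estimates used in Theorem 6.1. The difficulty is that a local minimum depends on the errors, and could bring together just those pairs at which the singular kernel magnifies them.

LEMMA 6.3. *Let $n\ge3$, assume (6.1) and let $\eta=\eta_N$ satisfy $\log N/\sqrt N\le\eta\le1$. With probability tending to 1, every stable configuration satisfies (6.2) and (6.3), with $C_1$ depending only on $n$ and $D$.*

PROOF. Write $\operatorname{av}$ for an average over all $N^2$ pairs $(x_i,x_j)$, and put $\mathcal E_1=\mathcal E(\mathbf 1)=\operatorname{av}K_\eta$.

We first show that $\mathcal E_1$ controls the close pairs of any configuration in the ball of radius $D$. By (2.1) and $\nu\ge2$, for $\rho>0$ we have

$$-\frac{\partial K_\rho}{\partial\rho}=\frac{\nu t}{(r+\rho)^2}-\frac{2p^2r}{(r+\rho)^3}\ge\frac{2m^2\rho}{(r+\rho)^3}-\frac\nu4. \tag{6.4}$$

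For $\eta\le\rho\le1$, integrating (6.4) from $\eta$ to $2\rho$ gives

$$K_\eta-K_{2\rho}+\frac{\nu\rho}2\ge\frac{m^2\rho^2}{4(r+\rho)^3}.$$

Since $\operatorname{av}K_{2\rho}\ge0$ by positive-definiteness,

$$\operatorname{av}\frac{m^2}{(r+\rho)^3}\le\frac{4\mathcal E_1}{\rho^2}+\frac{2\nu}\rho .$$

Integration over $\eta\le\rho\le1$ bounds $\operatorname{av}[m^2/(r+\eta)^2]$ by $C(\mathcal E_1/\eta+\log N)$. Also $|K_\eta|\le nm^2/(r+\eta)+\nu r/4$, and $m$ and $r$ are bounded. We conclude that

$$\operatorname{av}K_\eta^2\le C\,(\mathcal E_1/\eta+\log N). \tag{6.5}$$

Next let $\xi_{ij}=d_{ij}-Ed_{ij}$ and consider

$$Z(\mathbf x,g)=N^{-2}\sum_{i\ne j}\xi_{ij}(1-g_ig_j)K_\eta(x_i,x_j),\qquad\|x_i\|\le D,\quad|g_i|\le1 .$$

This parameter set has a net of mesh $N^{-10}$ in each $x_i$ and $g_i$, with at most $\exp(CN\log N)$ elements. Apply Hoeffding's inequality at each element. On the ball, $K_\eta$ is bounded by $C/\eta$ and has Lipschitz constant at most $C/\eta^2\le CN$, because $p^2r=\|x\wedge(x-y)\|^2/r$ is Lipschitz there. So, with probability tending to 1, simultaneously for all $\mathbf x$ and $g$,

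$$|Z|\le C\Big(\frac{\log N}N\operatorname{av}K_\eta^2\Big)^{1/2}+\frac1N .$$

By (6.5) and the lower bound on $\eta$,

$$|Z|\le C\sqrt{\eta\,\mathcal E_1}+C\eta\le\mathcal E_1+C\eta. \tag{6.6}$$

Now let $\mathbf x$ be stable. By (6.4), $K_0\ge K_\eta-\nu\eta/4$ off the diagonal. The weights in (2.8) lie in $[0,2D]$ and vanish at coincident pairs. Hence

$$N^{-2}\sum_{i\ne j}(1-g_ig_j)(1-\theta\sigma_i\sigma_j)K_\eta(x_i,x_j)+Z\le C\eta .$$

Adding the terms $i=j$ costs at most $C/(N\eta)\le C\eta$. Expanding the product, we obtain

$$\mathcal E_1-\mathcal E(g)-\theta\,\mathcal E(\sigma)+\theta\,\mathcal E(\sigma g)\le C\eta+|Z| .$$

Together with (6.6), this is (6.2).

For (6.3), put $w_i=N^{-1}\sum_j(r_{ij}+\eta)^{-1}$, so that $|(T\sigma)_i|\le Cw_i$. By (2.7),

$$(1-\theta)\Big(w_i-\frac1{N\eta}\Big)\le\frac n\nu+|e_i|,\qquad e_i=\frac1N\sum_j\frac{\xi_{ij}}{r_{ij}+\eta}.$$

The matrix $((r_{ij}+\eta)^{-1})$ is nonnegative definite by (7.2), and its diagonal entries equal $1/\eta$. By Schur's inequality, entrywise multiplication by it multiplies operator norms by at most $1/\eta$. With probability tending to 1, $\|(\xi_{ij})\|_{\rm op}\le C\sqrt N$, since the entries above the diagonal are independent, centered and bounded [Vershynin (2018), Section 4.4]. Then $\langle e,e\rangle\le C/(N\eta^2)\le C$, and (6.3) follows. □

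## 7. Proof of the rotation inequality.

For $u>0$ define

$$\kappa_u(x,y)=(\nu t-2uG)\,e^{-ur^2}.$$

Let $R_x$ and $R_y$ denote the same infinitesimal rotation acting on $x$ and on $y$. Their sum annihilates functions of $r$, so (2.2) gives

$$\sum_RR_xR_y\,e^{-ur^2}=-Le^{-ur^2}=2u\,\kappa_u .$$

Write $e^{-ur^2}=Ee^{i(W,x-y)}$, where $W$ is centered normal with covariance $2uI_n$. If $\phi$ is the Fourier transform of $\zeta$, then

$$\iint\kappa_u\,d\zeta\,d\zeta=\frac1{2u}\sum_RE\,|(R\phi)(W)|^2\ge0. \tag{7.1}$$

Equality holds iff every $R\phi$ vanishes identically, that is, iff $\zeta$ is spherically symmetric. The three assertions follow by mixing over $u$.

For $\eta\ge0$ the function $s\mapsto(\sqrt s+\eta)^{-1}$ is completely monotone. So there is a positive measure $\omega_\eta$ on $(0,\infty)$ with

$$\frac1{r+\eta}=\int e^{-ur^2}\,d\omega_\eta(u). \tag{7.2}$$

Formula (2.2) is linear in $q$, and hence

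$$K_\eta=\int\kappa_u\,d\omega_\eta(u). \tag{7.3}$$

This holds everywhere if $\eta>0$, and off the diagonal if $\eta=0$. With (7.1), it proves that $K_\eta$ is positive-definite for $\eta>0$.

For $\eta=0$ we have, on bounded sets,

$$\int|\kappa_u|\,d\omega_0(u)\le(\nu|t|+p^2)/r\le C/r .$$

Under the hypothesis of (ii) the diagonal is a null set and Fubini's theorem applies. So (ii) follows from (7.1) and (7.3).

For (iii), use $r=(4\pi)^{-1/2}\int_0^\infty(1-e^{-ur^2})u^{-3/2}du$ and take $q(r^2)=r$ in (2.2). This gives

$$r(\nu t+p^2)=(4\pi)^{-1/2}\int_0^\infty(\nu t-\kappa_u)\,u^{-3/2}\,du .$$

The integral of the absolute value is bounded on bounded sets. For a centered law $\iint t\,d\mu\,d\mu=0$, so

$$\nu\,\alpha(\mu)=(4\pi)^{-1/2}\int_0^\infty u^{-3/2}\iint\kappa_u\,d\mu\,d\mu\;du .$$

Now (iii) follows from (7.1).

It remains to prove the lower bound in (i). For $0<\eta\le1$, the difference

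$$\frac1{\sqrt s+\eta}-\frac1{\sqrt s+1}=\frac{1-\eta}{(\sqrt s+\eta)(\sqrt s+1)}$$

is completely monotone. Thus $K_\eta-K_1$ is a mixture of the $\kappa_u$ with nonnegative weights, and it suffices to take $\eta=1$. Expand

$$e^{-ur^2}=e^{-u\|x\|^2}e^{-u\|y\|^2}\sum_{k\ge0}\frac{(2ut)^k}{k!} .$$

Each kernel $R_xR_yt^k$ is positive-definite, and $\sum_RR_xR_yt=\nu t$. Keeping only the term $k=1$ gives

$$\iint\kappa_u\,d\zeta\,d\zeta\ge\nu\,\Big\|\int x\,e^{-u\|x\|^2}d\zeta(x)\Big\|^2 .$$

Setting $r=0$ in (7.2) shows that $\omega_1$ is a probability measure. Integrate the last inequality against $\omega_1$ and apply Jensen's inequality. Since $\int e^{-u\|x\|^2}d\omega_1(u)=1/(1+\|x\|)$ and $\nu\ge1$, this proves (i). □
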